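\documentclass[11pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{condition}{Condition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\def\RR{\mathbb{R}}
\def\II{\mathbb{I}}
\def\EE{\mathsf{E}}
\def\val{\mathrm{val}}

\begin{document}

\title{Constrained multi-product inventory with lost sales:\\ a sharp threshold at the service level $1/\ln 4$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}.
We study an $n$-product inventory system with constant demand, lost sales, zero initial stock and monotone submodular setup costs. The criteria are discounted, there may be any number of constraints, and strategies may be randomized. A convex program in $2n$ variables bounds the optimal value from below. We prove that the bound is attained, by a lottery over power-of-two schedules with planned stockouts, whenever the program has a solution with all service levels at most $1/\ln 4\approx0.72$. If the solution has $m$ distinct order frequencies, this level can be raised to $1/(2m(1-2^{-1/m}))$, which is best possible for every $m$. The number $1/\ln4$ is also a computational threshold. With one holding budget per product, the optimal value is computable to any accuracy in polynomial time up to this level. For every higher level, it is NP-hard to approximate within some constant factor.

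\section{Introduction}

Piunovskiy \cite{P}, following \cite{PZ}, developed a duality theory for deterministic impulse control with discounted costs and functional constraints. He applied it to one product with lost sales and a budget for the holding cost. When the budget is below a critical value, the optimal strategy leaves the stock at zero for some time before each order.

For several products sharing setup costs, one obtains the joint replenishment problem. Every product has its own preferred cycle, while the setup costs reward simultaneous orders, and these two aims are usually incompatible. The observation behind this article is that the waiting times found in \cite{P} can remove the conflict completely. A product that is going to wait anyway needs only a lower bound on the distance between its orders, and no particular cycle. We determine exactly how much waiting is enough.

The closest earlier work is the following.
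\begin{itemize}
\item Power-of-two policies are within about $2\%$ of a convex lower bound for the long-run average cost \cite{JMM,R85}, also with submodular setup costs \cite{FZ}. A similar guarantee for the discounted cost is in \cite{SQ}. Resource constraints were treated in \cite{R89,TB}, and the random base period used below comes from \cite{TB}. These results are approximate.
\item For a major plus minor setup cost and the unconstrained average criterion, there is an approximation scheme over all dynamic policies \cite{S}. Existence of optimal policies was proved in \cite{AK} by means of infinite-dimensional linear programs.
\item Hardness results for constant demand were obtained in \cite{CY,ST}. They concern policies in which every product is ordered at equal intervals.
\item De Bruijn and Erd\H{o}s \cite{BE} found the constant $1/\ln4$ when they studied the smallest gap between the first $N$ points of a sequence on a circle. Our inequality (\ref{count}) is a form of their counting argument. Choosing the base period among finitely many given periods is familiar from real-time scheduling \cite{HLH}.
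\end{itemize}

The \emph{service level} of a product is the discounted fraction of its demand that is met. Put
$$\theta_m:=\frac1{2m(1-2^{-1/m})},\qquad\mbox{so that}\quad \theta_1=1,\quad\theta_2\approx0.854,\quad\theta_3\approx0.808,\quad\theta_m\downarrow\frac1{\ln4}\approx0.721 .$$
Suppose the convex relaxation has a solution with $m$ distinct positive order frequencies and all service levels at most $\theta_m$. Theorem \ref{t1} then gives a strategy that is exactly optimal among all randomized history-dependent strategies. When the constraints limit only setup and holding costs, and involve the stock of every product, this covers all sufficiently tight budgets (Corollary \ref{c1}). Theorem \ref{t2} shows that no $\theta_m$ can be increased. Theorem \ref{t3} shows that, for submodular setup costs, the problem becomes NP-hard to approximate immediately above $1/\ln4$. To our knowledge, neither the exact solution nor the threshold has appeared before.

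Sections \ref{s2} and \ref{s3} describe the model and the relaxation. Sections \ref{s4} and \ref{s5} treat the two sides of the threshold. All proofs are collected in the Appendix.

We write $[n]:=\{1,\ldots,n\}$, $\RR_+:=[0,\infty)$, and $\val(\cdot)$ for the optimal value of a problem. The symbol $|\cdot|$ denotes the cardinality of a finite set or the length of a union of arcs.

\section{Model description}\label{s2}

There are $n$ products with constant demand rates. By choosing the units of time and of the products, we make the discount rate and all the demand rates equal to one. The state $x\in\RR_+^n$ is the vector of stocks, and the initial state is $0$. Between orders, the state follows the flow $\phi(x,t)=(\max\{x_i-t,0\})_{i\in[n]}$, so unmet demand is lost.

A \emph{schedule} is a finite or infinite sequence of moments $0\le t_1<t_2<\ldots$ with no finite accumulation point, together with vectors $a_k\in\RR_+^n\setminus\{0\}$. At the moment $t_k$ the state increases by $a_k$. Let $S_k\subset[n]$ be the support of $a_k$. A \emph{strategy} $\pi$ is a probability distribution on schedules. Since the dynamics is deterministic, every randomized history-dependent rule generates such a distribution. For $j=0,1,\ldots,J$ put
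$${\cal V}_j(\pi):=\EE^\pi\left[\sum_k e^{-t_k}K_j(S_k)+\sum_{i=1}^n\int_0^\infty e^{-t}\Bigl(H_{ji}\,x_i(t)+R_{ji}\,\II\{x_i(t)=0\}\Bigr)dt\right].$$
The three terms are the setup, holding and shortage costs. The problem is
\begin{equation}\label{P}
\mbox{Minimize }{\cal V}_0(\pi)\quad\mbox{subject to}\quad{\cal V}_j(\pi)\le d_j,\quad j=1,\ldots,J.
\end{equation}

\begin{condition}\label{con}
\begin{itemize}
\item[(a)] Each $K_j$ is non-decreasing, vanishes at $\emptyset$, and is submodular: $K_j(S\cup S')+K_j(S\cap S')\le K_j(S)+K_j(S')$.
\item[(b)] $H_{ji},R_{ji}\ge0$, and for every $i$ one has $K_0(\{i\})>0$ and $\sum_{j=0}^JH_{ji}>0$.
\end{itemize}
\end{condition}

This condition is in force throughout. Under it, merging simultaneous orders increases no cost, and infinitely many orders in finite time have infinite cost. So nothing is lost by excluding them.

\begin{definition}\label{d1}
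Problem (\ref{P}) is \emph{standard} if $J=n$, the objective ${\cal V}_0$ consists of a setup cost $K$ and shortage costs $R_i$, and the $i$-th constraint is $\EE^\pi\int_0^\infty e^{-t}x_i(t)\,dt\le d_i$ with $d_i>0$.
\end{definition}

The standard problem with $n=1$ is the inventory model of \cite{P}, with unlimited storage.

\section{Convex relaxation and auxiliary results}\label{s3}

The \emph{order frequency} and the \emph{service level} of product $i$ under $\pi$ are
$$\nu^\pi_i:=\EE^\pi\sum_ke^{-t_k}\II\{i\in S_k\},\qquad s^\pi_i:=\EE^\pi\int_0^\infty e^{-t}\II\{x_i(t)>0\}\,dt .$$
Introduce the functions
$$y(T):=1-e^{-T}\quad(T\ge0),\qquad f(z):=-\ln(1-z)-z\quad(0\le z<1).$$
Note that $f(0)=f'(0)=0$ and $f''\ge1$. A lot of size $T$, delivered to an empty store at time zero, produces the discounted sales $y(T)$ and the discounted stock $\int_0^Te^{-u}(T-u)\,du=f(y(T))$.

For a set function $K$ and $\nu\in\RR^n_+$, put $\widehat K(\nu):=\int_0^\infty K(\{i:\nu_i>u\})\,du$.

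\begin{proposition}\label{p1}
If $K$ satisfies Condition \ref{con}(a), then $\widehat K(\nu)$ is the maximum of $\sum_ic_i\nu_i$ over all $c\in\RR_+^n$ such that $\sum_{i\in S}c_i\le K(S)$ for every $S\subset[n]$.
\end{proposition}

This is Edmonds' theorem on the greedy algorithm; see \cite{L}.

Let $\cal D$ be the set of pairs $(\nu,s)\in\RR_+^n\times[0,1]^n$ such that, for each $i$, either $0<s_i<\nu_i$ or $s_i=\nu_i=0$. On $\cal D$ put
$$v_j(\nu,s):=\widehat K_j(\nu)+\sum_{i=1}^n\Bigl(H_{ji}\,\nu_if(s_i/\nu_i)+R_{ji}(1-s_i)\Bigr),$$
where $0f(0/0):=0$. The set $\cal D$ and the functions $v_j$ are convex. The relaxation is
\begin{equation}\label{R}
\mbox{Minimize }v_0(\nu,s)\mbox{ over }{\cal D}\quad\mbox{subject to}\quad v_j(\nu,s)\le d_j,\quad j=1,\ldots,J.
\end{equation}

\begin{lemma}\label{l1}
If ${\cal V}_0(\pi)<\infty$, then $(\nu^\pi,s^\pi)\in\cal D$ and ${\cal V}_j(\pi)\ge v_j(\nu^\pi,s^\pi)$ for all $j$. Hence $\val(\ref{P})\ge\val(\ref{R})$.
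\end{lemma}

\begin{lemma}\label{l2}
Given at most $m$ positive numbers $L_k$, there is a positive random variable $\beta$ with at most $m$ values and the following property. If $G_k$ is the least number of the form $2^z\beta$, $z\in\mathbb Z$, with $G_k\ge L_k$, then $\EE[L_k/G_k]\ge\theta_m$ for every $k$.
\end{lemma}

\section{Exact solution below the threshold}\label{s4}

\begin{definition}
A \emph{power-of-two schedule with waiting} has a base period $\beta>0$. Each product $i$ is ordered either never, or only at time $0$, or at all non-negative multiples of a cycle $2^{z_i}\beta$, $z_i\in\mathbb Z$. In the last case its lot is constant and does not exceed the cycle. A \emph{lottery} is a strategy concentrated on finitely many such schedules.
\end{definition}

\begin{theorem}\label{t1}
\begin{itemize}
\item[(a)] Let $(\nu,s)\in\cal D$. Suppose the $\nu_i$ take at most $m$ distinct positive values and $s_i\le\theta_m$ for all $i$. Then there is a lottery $\pi$, depending only on $(\nu,s)$, with ${\cal V}_j(\pi)=v_j(\nu,s)$ for all $j=0,\ldots,J$.
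\item[(b)] If such a pair $(\nu,s)$ solves (\ref{R}), then $\val(\ref{P})=\val(\ref{R})$, and a lottery over at most $J+1$ schedules is optimal in (\ref{P}). In particular, this holds for any $n$ and $J$ if (\ref{R}) has a solution with $\max_is_i\le1/\ln4$.
\item[(c)] For every strategy $\pi'$ with ${\cal V}_0(\pi')<\infty$ and $\max_is_i^{\pi'}\le\theta_n$, there is a lottery $\pi$ with ${\cal V}_j(\pi)\le{\cal V}_j(\pi')$ for all $j$.
\end{itemize}
\end{theorem}

The lottery in (a) is explicit. Product $i$ is always ordered in lots of size $T_i=-\ln(1-s_i/\nu_i)$. Only the waiting times are random, and they are drawn once, at time zero.

The next statement expresses the hypothesis in terms of the budgets.

\begin{corollary}\label{c1}
Suppose $J\ge1$, $R_{ji}=0$ for $j\ge1$, and $\sum_{j\ge1}H_{ji}>0$ for all $i$. Fix $\bar d\in\RR_+^J$ and put $m:=\min\{n,J\}$. Then program (\ref{R}), with $d=\bar d$ and with the bounds $s_i\le1$ removed, has a solution $(\bar\nu,\bar s)$ with at most $m$ distinct positive frequencies. Put $\kappa_c:=1/\max_i\bar s_i\in(0,\infty]$. If $d=\kappa\bar d$ with a finite $\kappa\in(0,\theta_m\kappa_c]$, then $(\kappa\bar\nu,\kappa\bar s)$ solves (\ref{R}) and Theorem \ref{t1}(b) applies. In this range, the lots do not depend on $\kappa$ and $\val(\ref{P})$ is affine in $\kappa$.
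\end{corollary}

For $n=J=1$ we have $\theta_1=1$, and $\kappa_c\bar d$ is the critical budget $d_c$ of \cite{P}. One recovers the lot and the optimal value in Theorem 5(a) of that article.

\section{Sharpness and hardness above the threshold}\label{s5}

\begin{theorem}\label{t2}
Let $m\ge2$ and $\theta_m<p\le1$. There is a standard problem with $n=J=m$ and a setup cost of the form $K(S)=\delta(1+|S|)$, $S\ne\emptyset$, such that (\ref{R}) has a unique solution, all its service levels are below $p$, and $\val(\ref{P})>\val(\ref{R})$.
\end{theorem}

Let ${\cal I}(p)$ be the class of standard problems with rational data for which (\ref{R}) has a solution with $\max_is_i\le p$. The function $K$ may be given by an evaluation oracle; the input size then includes the largest bit length of its values.

\begin{theorem}\label{t3}
\begin{itemize}
\item[(a)] If $p\le1/\ln4$, then on ${\cal I}(p)$ the number $\val(\ref{P})$ can be computed to within $\varepsilon$ in time polynomial in the input size and $\log(1/\varepsilon)$.
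\item[(b)] If $p>1/\ln4$, then there is $\gamma_p>0$ such that approximating $\val(\ref{P})$ on ${\cal I}(p)$ within the factor $1+\gamma_p$ is NP-hard. This holds even if $K$ is an explicit sum of equal charges, each shared by at most two products.
\end{itemize}
\end{theorem}

Part (b) rests on the following known consequence of the PCP theorem; see \cite{FHKS}, which builds on \cite{Pe}.

\begin{proposition}\label{p2}
There is $\omega>0$ such that it is NP-hard to distinguish $3$-colourable $5$-regular graphs from $5$-regular graphs in which every $3$-colouring leaves at least a fraction $\omega$ of the edges monochromatic.
\end{proposition}

Both negative results pass through a problem of packing nested sets of points on a circle. The \emph{gaps} of a finite subset of a circle are the half-open arcs between its consecutive points.

\begin{definition}\label{d3}
A \emph{pattern} consists of numbers $\tau_i\ge1$ and $\lambda_i>0$ with $\lambda_i\tau_i<1$, $i\in[n]$, and of a collection of subsets of $[n]$ called \emph{families}. In each family one member, the \emph{leader}, has a strictly larger $\lambda$ than the others. We write $i\to j$ if $i$ leads a family containing $j\ne i$. Ancestors and descendants refer to these arrows.
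\begin{itemize}
\item[(a)] A class of patterns is \emph{bounded} if the pairs $(\tau_i,\lambda_i)$ come from one finite set, and there is a common bound on the number of descendants of a product and on the number of families containing it.
\item[(b)] An \emph{$\varepsilon$-packing} consists of finite subsets $Z_i$ of a circle of some length $\Lambda$ such that all gaps of $Z_i$ have length at least $\tau_i$, $Z_j\subset Z_i$ whenever $i\to j$, and $\sum_i\bigl||Z_i|/\Lambda-\lambda_i\bigr|\le\varepsilon n$.
\item[(c)] A \emph{random grid} is a random vector with components $G_i\in[\tau_i,\infty]$ such that $\EE[1/G_i]=\lambda_i$, and $G_j$ is an integer multiple of $G_i$ whenever $i\to j$ and $G_j<\infty$.
\end{itemize}
\end{definition}

\begin{lemma}\label{l3}
Fix a bounded class of patterns. There is a constant $C$ such that, for all small rational $\delta>0$, each pattern in the class defines a standard problem with
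\begin{equation}\label{K}
K(S)=\delta\bigl(|S|+\mbox{\rm the number of families that meet }S\bigr)
\end{equation}
and the following properties. For fixed $\delta$, its data $R_i,d_i$ are rational and depend only on $\tau_i$, $\lambda_i$ and the number of families led by $i$.
\begin{itemize}
\item[(a)] Program (\ref{R}) has a unique solution $(\nu^*,s^*)$. It satisfies $|s^*_i-\lambda_i\tau_i|\le C\delta$, and $v^*:=\val(\ref{R})\in(0,Cn]$.
\item[(b)] If the pattern has a random grid, then $\val(\ref{P})\le v^*+C\delta n$.
\item[(c)] For each $\varepsilon>0$ there are $\gamma,\delta_0>0$, depending only on $\varepsilon$ and the class, such that the pattern has an $\varepsilon$-packing whenever $\delta\le\delta_0$ and $\val(\ref{P})<v^*+\gamma n$.
\end{itemize}
\end{lemma}

The building block of our patterns is the following. Take \emph{labels} $l=1,\ldots,m$ with \emph{positions} $1\le\tau_1<\ldots<\tau_m<2$ and probabilities $q_l>0$, $\sum_lq_l=1$. Extend the sequences by $\tau_{l+m}:=2\tau_l$ and $q_{l+m}:=q_l$, and put
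\begin{equation}\label{lam}
\lambda_k:=\sum_{l=k}^{k+m-1}\frac{q_l}{\tau_l},\qquad\mbox{so that}\qquad\lambda_k-\lambda_{k+1}=\frac{q_k}{2\tau_k}.
\end{equation}
The \emph{tower of height} $r\ge1$ has products $k=1,\ldots,(r+1)m$ with parameters $(\tau_k,\lambda_k)$ and families $\{k,k+1\}$. The next lemma says that a tower is rigid: any accurate packing consists mostly of long, nearly uniform runs, each carrying one label.

\begin{lemma}\label{l4}
Fix a tower and $\eta>0$. There is $\varepsilon>0$ with the following property. Let $Z_1\supset Z_2\supset\ldots\supset Z_{(r+1)m}$ be finite subsets of a circle of length $\Lambda$ such that, for all $k$, the gaps of $Z_k$ have length at least $\tau_k$ and $\bigl||Z_k|/\Lambda-\lambda_k\bigr|\le\varepsilon$. Then there are disjoint sets $U_1,\ldots,U_m$ with $\bigl||U_l|/\Lambda-q_l\bigr|\le\eta$. Each $U_l$ is a union of gaps of $Z_{rm+1}$, and $Z_1$ divides each of these gaps into $2^r$ parts whose lengths are within $\eta$ of $\tau_l$.
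\end{lemma}

\section{Conclusion}

Planned stockouts, which appeared in \cite{P} as a feature of one example, make the constrained multi-product problem exactly solvable as long as the relaxation asks for service levels of at most $1/\ln4$. For submodular setup costs and an unbounded number of constraints, this is precisely the level at which the relaxation can fail and approximation becomes NP-hard.

The exact solution uses an empty initial stock and one lottery at time zero. Other initial states and the best non-randomized schedule are not treated here. For the major plus minor setup cost, Theorem \ref{t2} gives the same threshold for exactness of the relaxation, but we make no hardness claim.

\section*{Appendix}

\underline{Proof of Lemma \ref{l1}.} The frequencies are finite because $K_0(\{i\})>0$. Consider an order of product $i$ at time $t$. Let its \emph{duration} $\ell\in(0,\infty)$ be the smaller of two numbers: the stock just after the order, and the time until the next order of $i$. The stock at time $t+u$ is at least $\ell-u$ for $0\le u<\ell$, and it is zero from $t+\ell$ until the next order. Define a measure on $(0,1)$ by
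$$\mu_i(\Gamma):=\EE^\pi\sum e^{-t}\,\II\{y(\ell)\in\Gamma\},$$
where the sum is over the orders of $i$. Then
\begin{equation}\label{mu}
\nu_i^\pi=\int d\mu_i,\qquad s_i^\pi=\int z\,\mu_i(dz),\qquad\EE^\pi\int_0^\infty e^{-t}x_i(t)\,dt\ge\int f\,d\mu_i .
\end{equation}
So $(\nu^\pi,s^\pi)\in\cal D$, and $\int f\,d\mu_i\ge\nu_i^\pi f(s^\pi_i/\nu^\pi_i)$ by Jensen's inequality. For every vector $c$ as in Proposition \ref{p1}, we have $\EE^\pi\sum_ke^{-t_k}K_j(S_k)\ge\sum_ic_i\nu_i^\pi$. Hence the setup term is at least $\widehat K_j(\nu^\pi)$. \hfill$\square$\bigskip

\underline{Proof of Lemma \ref{l2}.} Multiplying $L_k$ by a power of two does not change $L_k/G_k$, so we may assume that all $L_k$ lie in $[1,2)$. Let $\tau_1<\ldots<\tau_{m'}$ be their distinct values, where $m'\le m$, and put $\tau_{l+m'}:=2\tau_l$. Let $\beta=\tau_l$ with probability
$$q_l:=2\theta\Bigl(1-\frac{\tau_l}{\tau_{l+1}}\Bigr),\quad l=1,\ldots,m',\qquad\mbox{where}\quad\frac1\theta:=2\sum_{l=1}^{m'}\Bigl(1-\frac{\tau_l}{\tau_{l+1}}\Bigr).$$
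The formula for $q_l$ has period $m'$. For the number $\tau_k$, the required expectation is
$$\sum_{l=k}^{k+m'-1}q_l\frac{\tau_k}{\tau_l}=2\theta\tau_k\sum_{l=k}^{k+m'-1}\Bigl(\frac1{\tau_l}-\frac1{\tau_{l+1}}\Bigr)=\theta .$$
The product of the $m'$ ratios $\tau_l/\tau_{l+1}$ is $1/2$, so their sum is at least $m'2^{-1/m'}$. Thus $\theta\ge\theta_{m'}\ge\theta_m$. \hfill$\square$\bigskip

\underline{Proof of Theorem \ref{t1}.} (a) Products with $\nu_i=0$ are never ordered. Since $\theta_m$ decreases, we may assume that there are exactly $m$ positive frequencies $\nu^{(1)}>\ldots>\nu^{(m)}$. Put $\nu^{(m+1)}:=0$. For a set $A$ of moments, write $w(A):=\sum_{t\in A}e^{-t}$.

If $\nu^{(k)}>\theta_m$, define $L_k$ by $y(L_k)=\theta_m/\nu^{(k)}$. Otherwise put $L_k:=\infty$. Then $L_1\le\ldots\le L_m$. If $\nu_i=\nu^{(k)}$, the lot $T_i$ defined by $y(T_i)=s_i/\nu_i$ satisfies $T_i\le L_k$.

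Apply Lemma \ref{l2} to the finite $L_k$ and put $A_k:=\{0,G_k,2G_k,\ldots\}$. If $L_k=\infty$, put $A_k:=\{0\}$. Then $A_1\supset\ldots\supset A_m$. We claim that
$$N_k:=\EE\,w(A_k)\ge\nu^{(k)} .$$
If $L_k=\infty$, then $N_k=1\ge\theta_m\ge\nu^{(k)}$. Otherwise, concavity of $y$ gives $y(G_k)\le y(L_k)G_k/L_k$, and so
$$N_k=\EE\frac1{y(G_k)}\ge\frac{\EE[L_k/G_k]}{y(L_k)}\ge\frac{\theta_m}{y(L_k)}=\nu^{(k)}.$$

Now we remove the surplus without destroying the nesting. Put $B_{m+1}:=\emptyset$. For $k=m,\ldots,1$, using independent coins, put
$$B_k:=A_k\ \mbox{ with probability }\ \frac{\nu^{(k)}-\nu^{(k+1)}}{N_k-\nu^{(k+1)}},\qquad B_k:=B_{k+1}\ \mbox{ otherwise.}$$
By downward induction, $B_{k+1}\subset B_k\subset A_k$ and $\EE\,w(B_k)=\nu^{(k)}$. Moreover, $B_k$ is one of the sets $A_k,\ldots,A_m,\emptyset$.

If $\nu_i=\nu^{(k)}$, order $T_i$ units of product $i$ at every moment of $B_k$. This is a lottery. Since $T_i\le L_k$, each lot is sold out by the time of the next order. Hence the service level is $\nu_iy(T_i)=s_i$, and the expected discounted stock is $\nu_if(s_i/\nu_i)$. At the moments of $B_k\setminus B_{k+1}$, the set of products ordered is $\{i:\nu_i\ge\nu^{(k)}\}$. So the $j$-th setup term equals
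$$\sum_{k=1}^m\bigl(\nu^{(k)}-\nu^{(k+1)}\bigr)K_j(\{i:\nu_i\ge\nu^{(k)}\})=\widehat K_j(\nu).$$

(b) The lottery from (a) is feasible, and it is optimal by Lemma \ref{l1}. Optimizing the probabilities of its schedules is a linear program with $J$ inequalities and one equality. A basic optimal solution has at most $J+1$ positive probabilities. The last assertion holds because $1/\ln4<\theta_n$.

(c) Apply (a) to $(\nu^{\pi'},s^{\pi'})$ and use Lemma \ref{l1}. \hfill$\square$\bigskip

\underline{Proof of Corollary \ref{c1}.} Consider the program without the bounds $s_i\le1$. The origin is feasible. On the feasible set, each $\nu_if(s_i/\nu_i)$ is bounded. Since $f(z)\ge z^2/2$, this gives $s_i\le C\sqrt{\nu_i}$. Also $\widehat K_0(\nu)\ge K_0(\{i\})\nu_i$ for every $i$. Hence a minimizing sequence is bounded. At its limit point, $s_i<\nu_i$ whenever $\nu_i>0$, because $f(z)\to\infty$ as $z\to1$. After replacing $\nu_i$ by $0$ wherever $s_i=0$, we obtain a solution.

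Let $C_1\subset C_2\subset\ldots$ be the non-empty sets of the form $\{i:\nu_i>u\}$, $u\ge0$, for this solution. Keep the ratios $s_i/\nu_i$ fixed, and let $\nu_i=\sum_lz_l\II\{i\in C_l\}$ with variables $z_l\ge0$. All the $v_j$ are affine in $z$. A basic optimal solution of the resulting linear program has at most $J$ positive components. This gives $(\bar\nu,\bar s)$.

The functions $v_0-\sum_iR_{0i}$ and $v_1,\ldots,v_J$ are positively homogeneous. So $(\kappa\bar\nu,\kappa\bar s)$ solves the same program for $d=\kappa\bar d$. For $\kappa\le\theta_m\kappa_c$, its service levels are at most $\theta_m\le1$. Hence it solves (\ref{R}), and the remaining assertions follow. \hfill$\square$\bigskip

\underline{Proof of Lemma \ref{l3}.} Constants $C$ depend only on the class and may change from line to line. Put $c_i:=\delta(1+\mbox{the number of families led by }i)$. Choose
$$T_i\in[(1-\delta)\delta\tau_i,\ \delta\tau_i],\qquad\nu_i^*\in[\lambda_i/\delta,\ \lambda_i/\delta+1],$$
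and put
$$y_i:=y(T_i),\quad g_i:=\frac{c_i}{y_if'(y_i)-f(y_i)},\quad R_i:=g_if'(y_i),\quad d_i:=\nu^*_if(y_i),\quad s_i^*:=\nu_i^*y_i .$$
The ratio $c_i/R_i=y_i-f(y_i)/f'(y_i)$ is continuous and strictly increasing in $y_i$. So $T_i$, and then $\nu_i^*$, can be chosen as functions of $(\tau_i,\lambda_i)$ in such a way that $R_i$ and $d_i$ are rational.

As $\delta\to0$, the numbers $c_i$, $y_i$, $f'(y_i)$ and $d_i$ are of exact order $\delta$. Further, $f(y_i)$ is of exact order $\delta^2$, $g_i$ of exact order $1/\delta$, and $R_i$ of exact order $1$. The $g_i$ will serve as Lagrange multipliers. For $z\in[0,1)$ we have
\begin{equation}\label{breg}
c_i-R_iz+g_if(z)=g_ib_i(z),\qquad b_i(z):=f(z)-f(y_i)-f'(y_i)(z-y_i)\ge\tfrac12(z-y_i)^2 .
\end{equation}

(a) Clearly $|s_i^*-\lambda_i\tau_i|\le C\delta$, so $(\nu^*,s^*)$ is feasible for small $\delta$. Summing over the families $F$, we have
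$$\widehat K(\nu)=\delta\sum_i\nu_i+\delta\sum_F\max_{i\in F}\nu_i\ge\sum_ic_i\nu_i,$$
with equality at $\nu^*$ for small $\delta$. By (\ref{breg}), every feasible pair satisfies
$$v_0(\nu,s)\ge\sum_i(R_i-g_id_i)+\sum_ig_i\nu_ib_i(s_i/\nu_i)+\sum_ig_i\bigl(d_i-\nu_if(s_i/\nu_i)\bigr),$$
with equality at $(\nu^*,s^*)$. The terms of the last two sums are non-negative, and they all vanish exactly at $(\nu^*,s^*)$. So this is the unique solution, and $0<v^*=\sum_i(R_i-g_id_i)\le Cn$.

For (b) and (c) we need the same identity for strategies. Let $\pi$ be feasible with ${\cal V}_0(\pi)<\infty$. By (\ref{mu}) and (\ref{breg}),
\begin{equation}\label{slack}
{\cal V}_0(\pi)=v^*+\sum_Fe_F+\sum_ie_i,\qquad e_i:=g_i\int b_i\,d\mu_i+g_i\Bigl(d_i-\int f\,d\mu_i\Bigr).
\end{equation}
Here $e_F$ is $\delta$ times the expected discounted number of moments at which some member of $F$ is ordered and its leader is not. Both terms of $e_i$ are non-negative.

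(b) Order $T_i$ units of product $i$ at all non-negative multiples of $\delta G_i$, and never if $G_i=\infty$. Since $1/u\le1/y(u)\le1/u+1$, the frequency lies in $[\lambda_i/\delta,\lambda_i/\delta+1]$. It is therefore $(1+O(\delta))\nu_i^*$. Use this strategy with a suitable probability $1-O(\delta)$, and otherwise order nothing. The resulting frequencies lie in $[(1-C\delta)\nu_i^*,\nu_i^*]$, so the strategy is feasible. All durations of product $i$ equal $T_i$. In (\ref{slack}) we get $e_F=0$ and $e_i\le C\delta g_id_i\le C\delta$.

(c) Let $\pi$ be feasible with $\sum_Fe_F+\sum_ie_i\le\gamma n$, where $\gamma\le1$. Write $\nu_i:=\nu_i^\pi$. By the definition of $b_i$,
$$(\nu_i^*-\nu_i)f(y_i)=\frac{e_i}{g_i}+f'(y_i)\int(z-y_i)\,\mu_i(dz).$$
By the Cauchy--Schwarz inequality and (\ref{breg}), the integral is at most $\sqrt{2\nu_ie_i/g_i}$ in absolute value. Therefore $|\delta\nu_i-\delta\nu^*_i|\le C(e_i+\sqrt{\delta\nu_ie_i})$. This gives first $\delta\nu_i\le C(1+e_i)$ and then
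\begin{equation}\label{freq}
\sum_i|\delta\nu_i-\lambda_i|\le C\sum_i(\delta+e_i+\sqrt{e_i})\le C(\delta+\sqrt\gamma)n .
\end{equation}

Fix $\eta\in(0,1)$. Call an order of $i$ \emph{short} if its duration $\ell$ is below $(1-\eta)\delta\tau_i$. If $\delta$ is small relative to $\eta$, a short order has $y_i-y(\ell)\ge\eta\delta/2$. By (\ref{breg}), $\delta$ times the expected discounted number of short orders of $i$ is at most $Ce_i/\eta^2$.

\emph{Keep} an order of $j$ at time $t$ if $j$ and all its ancestors are ordered at $t$, and none of these orders is short. The kept orders are nested along the arrows, and those of product $i$ are at least $(1-\eta)\delta\tau_i$ apart. If an order of $j$ is not kept, then either $j$ or an ancestor has a short order at that moment, or the moment is counted in $e_F$ for a family led by an ancestor of $j$. Each such event affects a bounded number of products. So the expected discounted numbers $\nu_i'$ of kept orders satisfy
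\begin{equation}\label{kept}
\sum_i\delta(\nu_i-\nu'_i)\le C\gamma n/\eta^2 .
\end{equation}

Let $\zeta$ be exponential with mean one and independent of the schedule. The expected number of kept orders of $i$ in $[0,\zeta)$ is $\nu_i'$. Take many independent copies of the schedule and of $\zeta$. Place the intervals $[0,\zeta)$, with their kept orders, consecutively on a circle, each followed by an empty arc of length $\delta\bar\tau$, where $\bar\tau:=\max_i\tau_i$. Stretch the circle by the factor $1/((1-\eta)\delta)$.

The resulting sets $Z_i$ are nested as required, and their gaps have length at least $\tau_i$. By the strong law of large numbers, as the number of copies grows,
$$\frac{|Z_i|}\Lambda\to\frac{(1-\eta)\delta\nu'_i}{1+\delta\bar\tau}\quad\mbox{almost surely.}$$
By (\ref{freq}) and (\ref{kept}), some realization is a $C(\eta+\delta+\sqrt\gamma+\gamma/\eta^2)$-packing. It remains to choose $\eta$, and then $\gamma$ and $\delta_0$. \hfill$\square$\bigskip

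\underline{Proof of Lemma \ref{l4}.} Fix $k\le rm+1$. For $u>0$, let $\Psi_k(u)$ be the number of gaps of $Z_k$ of length at least $u$, divided by $\Lambda$. Put
$$\Phi_k(u):=\sum_{l=k}^{k+m-1}\frac{q_l}{\tau_l}\,\II\{\tau_l\ge u\}.$$
Then $\int_0^\infty\Psi_k\le1=\int_0^\infty\Phi_k$.

For $u\le\tau_{k+m-1}$, let $l\ge k$ be the least index with $\tau_l\ge u$. At most $2|Z_k\setminus Z_l|$ gaps of $Z_k$ have an endpoint outside $Z_l$. The others are gaps of $Z_l$, so their lengths are at least $u$. Together with (\ref{lam}), this gives
\begin{equation}\label{count}
\Psi_k(u)\ge\frac{2|Z_l|-|Z_k|}\Lambda,\qquad\Phi_k(u)=2\lambda_l-\lambda_k .
\end{equation}
Thus $\Psi_k\ge\Phi_k-3\varepsilon$ on $(0,\tau_{k+m-1}]$, and $\Phi_k$ vanishes beyond this interval. It follows that $\int|\Psi_k-\Phi_k|\le6\varepsilon\tau_{k+m-1}$. Both functions are monotone, so $\Psi_k\to\Phi_k$ at the continuity points of $\Phi_k$ as $\varepsilon\to0$. Below, $o(1)$ refers to this limit and is uniform over the sets $Z_k$ and the length $\Lambda$.

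We may assume that $4\eta<\min_l(\tau_{l+1}-\tau_l)$. Say that a gap has \emph{type} $l$ if its length is within $\eta$ of $\tau_l$. We have shown that, for $k\le l\le k+m-1$, the set $Z_k$ has $(q_l/\tau_l+o(1))\Lambda$ gaps of type $l$. These account for all but $o(1)\Lambda$ of its gaps. Call the remaining ones \emph{exceptional}.

Now let $k\le rm$ and $D:=Z_k\setminus Z_{k+1}$. By (\ref{lam}), the number of gaps of $Z_k$ of type $k$ is $2|D|+o(1)\Lambda$. Each of them is shorter than $\tau_{k+1}$, and so has an endpoint in $D$. There are only $2|D|$ incidences between points of $D$ and gaps of $Z_k$. Hence only $o(1)\Lambda$ gaps of other types touch $D$, and only $o(1)\Lambda$ gaps have both endpoints in $D$. Consequently, all but $o(1)\Lambda$ gaps of $Z_{k+1}$ are either gaps of $Z_k$ or unions of two gaps of $Z_k$ of type $k$. Call the remaining ones exceptional as well.

All but $o(1)\Lambda$ gaps of $Z_{rm+1}$ contain no exceptional gap of any of $Z_1,\ldots,Z_{rm+1}$. Inside such a gap, passing from $Z_{k+1}$ to $Z_k$ splits each gap of type $k+m$ into two gaps of type $k$, and changes nothing else. So a gap of type $rm+l$, $1\le l\le m$, is divided by $Z_1$ into $2^r$ gaps of type $l$. Let $U_l$ be the union of these gaps of type $rm+l$. There are $(q_l/(2^r\tau_l)+o(1))\Lambda$ of them, with lengths within $\eta$ of $2^r\tau_l$. Thus $\bigl||U_l|/\Lambda-q_l\bigr|\le\eta/2+o(1)$. \hfill$\square$\bigskip

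\underline{Proof of Theorem \ref{t2}.} Fix $p'\in(\theta_m,p)$. For $\tau_l=2^{(l-1)/m}$ and $q_l=1/m$, formula (\ref{lam}) gives $\lambda_l=\theta_m/\tau_l$. Consider the pattern with products $l\in[m]$, parameters $(\tau_l,p'/\tau_l)$, and the single family $[m]$, whose leader is product $1$.

Suppose it has an $\varepsilon$-packing. The derivation of (\ref{count}) for $k=1$ uses only the inclusions $Z_l\subset Z_1$ and the bounds on the gaps. Hence $\Psi_1\ge(p'/\theta_m)\Phi_1-3m\varepsilon$ on $(0,\tau_m]$. Integration gives $1\ge p'/\theta_m-6m\varepsilon$, which is false for small $\varepsilon$. Now apply Lemma \ref{l3}(a,c) with a small $\delta$. \hfill$\square$\bigskip

\underline{Proof of Theorem \ref{t3}.} (a) By Theorem \ref{t1}(b), it suffices to compute $\val(\ref{R})$. Comparison with the origin shows that we may require $\nu_i\le N:=2+\sum_kR_k/\min_kK(\{k\})$. The closure of the feasible set is then a product of $n$ planar convex bodies. The $i$-th body lies in $[0,N]\times[0,1]$. It contains the rectangle $[1,2]\times[0,\min\{1/2,d_i\}]$, because $f(z)\le z^2$ for $z\le1/2$.

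Membership in these bodies is tested to any accuracy by evaluating logarithms, and $\widehat K$ is evaluated by sorting and $n$ calls to $K$. A convex function given by an oracle can be minimized to within $\varepsilon$ in polynomial time over a convex body given by a weak membership oracle and by known inner and outer balls \cite[Section 4.3]{GLS}. This proves (a).

(b) We may assume $p\le1$. Choose integers $M$ and $r\ge1$ with
$$\theta_M+1/M<p,\qquad48\cdot2^{-r}<\omega/2,$$
where $\omega$ is from Proposition \ref{p2}.

\emph{Symbols.} There are nine symbols: the colours $1,2,3$, of weight $1/3$, and the ordered pairs of distinct colours, of weight $1/6$. Consider seven lists, each of total weight one:
$$\Sigma_0=\{1,2,3\},\quad\Sigma_1=\{12,13,2,3\},\quad\Sigma_2=\{12,13,21,23,3\},\quad\Sigma_3=\{12,13,21,23,31,32\},$$
$$\Sigma_4=\{1,12,32,13,23\},\quad\Sigma_5=\{1,2,13,23\},\quad\Sigma_6=\{1,2,3\}.$$
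Call a sequence $\sigma_h\in\Sigma_h$, $h=0,\ldots,6$, \emph{consistent} if $\sigma_{h-1}=\sigma_h$ whenever either of these two symbols lies in $\Sigma_{h-1}\cap\Sigma_h$. The first three steps replace a colour by a pair starting with it. The last three steps replace a pair by its second colour. So there are exactly six consistent sequences. Each is determined by $\sigma_3=ab$ and has $\sigma_0=a\ne b=\sigma_6$.

\emph{The pattern.} A label is a pair $(\iota,\sigma)$, where $\iota\in[M]$ is a \emph{slot} and $\sigma$ is a symbol. Its probability is the weight of $\sigma$ divided by $M$. Its position is chosen in $(2^{(\iota-1)/M},2^{\iota/M})$, so that the ratio of any two of the $9M$ positions is irrational. The list $\Sigma_h$ defines a tower of height $r$ with the labels $[M]\times\Sigma_h$, arranged by position.

Each slot has total probability $1/M$. Grouping the terms of (\ref{lam}) by slots, starting with the slot of $\tau_k$, we get
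$$\lambda_k\tau_k\le\frac1M+\frac1M\sum_{\iota=1}^{M-1}2^{-(\iota-1)/M}\le\frac1M+\theta_M<p .$$

Take a $5$-regular graph. Give each vertex its own tower with the list $\Sigma_0=\Sigma_6$. For each edge, insert five new towers, with the lists $\Sigma_1,\ldots,\Sigma_5$, between the towers of its endpoints. For each two consecutive towers $A,B$ on such a path, add a \emph{link} product with
$$\tau:=1,\qquad\lambda:=\sum_{l\in A\cap B}\frac{q_l}{\tau_l}.$$
Here $A\cap B$ is the set of common labels, and $q_l,\tau_l$ are the probability and position of label $l$. The link forms one family with the first product of $A$ and another with the first product of $B$. Its $\lambda$ is positive and smaller than $\lambda_1$ of either tower. So the first products are the leaders, and $\lambda\tau<p$ for the link too.

These patterns form a bounded class, and $n$ is proportional to the number of edges. For a fixed small $\delta$, the problem given by Lemma \ref{l3} is constructed in polynomial time. It belongs to ${\cal I}(p)$ by part (a) of that lemma, and its setup cost (\ref{K}) has the stated form.

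\emph{Colourable graphs.} Take a proper $3$-colouring and permute the colours uniformly at random. Along each edge, assign to the towers the consistent sequence that joins the colours of its endpoints. Independently, choose one uniform slot for all towers. Every tower receives a label with its prescribed distribution.

If a tower with $m$ labels receives label $l_0$, give its $k$-th product the spacing $G=\tau_l$, where $k\le l\le k+m-1$ and $l\equiv l_0\pmod m$. Give a link the spacing $\tau_l$ if both its towers receive the same label $l$, and the spacing $\infty$ otherwise. By (\ref{lam}) and consistency, this is a random grid. Lemma \ref{l3}(b) yields
\begin{equation}\label{yes}
\val(\ref{P})\le v^*+C\delta n .
\end{equation}

\emph{A packing gives a colouring.} We show that, for a small $\varepsilon$ independent of the graph, an $\varepsilon$-packing yields a colouring with less than a fraction $\omega$ of monochromatic edges. Constants in $O(\cdot)$ depend only on $M$ and $r$. Let $\eta\in(0,1/2)$ be so small that
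\begin{equation}\label{irr}
|a\tau_l-b\tau_{l'}|>2^{r+1}\eta\qquad\mbox{for all labels }l\ne l'\mbox{ and integers }1\le a,b\le2^r .
\end{equation}
Let $\sqrt\varepsilon$ be smaller than $\eta$ and than the tolerance of Lemma \ref{l4} for each kind of tower.

Call an edge \emph{good} if $\bigl||Z_i|/\Lambda-\lambda_i\bigr|\le\sqrt\varepsilon$ for all products of its seven towers and six links. At most $\sqrt\varepsilon\,n$ products violate this inequality, and each affects at most five edges. So all but a fraction $O(\sqrt\varepsilon)$ of the edges are good. For each tower $A$ on a good edge, fix sets $U^A_l$ as in Lemma \ref{l4}. Say that $A$ \emph{shows} label $l$ at the points of $U_l^A$. It shows no label on a set of length $O(\eta)\Lambda$.

Let $A,B$ be consecutive towers on a good edge. The set of their link is contained in $Z_1^A\cap Z_1^B$, and we bound the size of this intersection. Cut the circle at the points of the two sets $Z_{rm+1}$, one from each tower with its own $m$. Their gaps have length at least $2^r$, so there are at most $2^{1-r}\Lambda$ half-open pieces. On each piece, what the two towers show is constant. Consider a piece of length $u$.
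\begin{itemize}
\item If both towers show the same label $l$, the piece contains at most $u/(\tau_l-\eta)+1$ common points.
\item If they show different labels $l,l'$, it contains at most one common point. Otherwise, the distance between two common points would be within $a\eta$ of $a\tau_l$ and within $b\eta$ of $b\tau_{l'}$ for some $1\le a,b\le2^r$, contrary to (\ref{irr}).
\item If one of the towers shows no label, it contains at most $u+1$ common points.
\end{itemize}
Summing over the pieces, we get
$$\sum_{l\in A\cap B}\frac{q_l}{\tau_l}-\eta\le\frac{|Z^A_1\cap Z^B_1|}\Lambda\le\sum_{l\in A\cap B}\frac{|U_l^A\cap U^B_l|}{\Lambda\tau_l}+2^{1-r}+O(\eta).$$
Recall that $\tau_l<2$, and that both $|U^A_l|/\Lambda$ and $|U_l^B|/\Lambda$ are within $\eta$ of $q_l$. It follows that the symmetric differences satisfy
$$\sum_{l\in A\cap B}|U^A_l\,\triangle\,U_l^B|\le\bigl(2^{3-r}+O(\eta)\bigr)\Lambda .$$
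Apply this to the six links of a good edge. Outside a set of length $(48\cdot2^{-r}+O(\eta))\Lambda$, all seven towers show labels and their symbols form a consistent sequence. At such points, the endpoints of the edge show different colours.

Choose a uniform point of the circle. Colour each vertex by the symbol its tower shows there, or by colour $1$ if no symbol is defined. The expected fraction of monochromatic edges is at most $48\cdot2^{-r}+O(\eta)$. For small $\eta$ this is less than $\omega$, as required.

\emph{The gap.} Fix this $\varepsilon$, and take $\gamma,\delta_0$ from Lemma \ref{l3}(c). Fix a small rational $\delta\le\delta_0$ with $C\delta<\gamma/2$. For a $3$-colourable graph, (\ref{yes}) gives $\val(\ref{P})\le v^*+\gamma n/2$. If every colouring leaves at least a fraction $\omega$ of the edges monochromatic, there is no $\varepsilon$-packing, and so $\val(\ref{P})\ge v^*+\gamma n$.

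Finally, $v^*\le Cn$. It is a sum of $n$ numbers from a fixed finite set, so it can be computed to within $\gamma n/10$. Hence, for a small enough $\gamma_p>0$, an approximation of $\val(\ref{P})$ within the factor $1+\gamma_p$ distinguishes the two cases of Proposition \ref{p2}. \hfill$\square$

\end{document}
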